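# Rate of convergence of inertial gradient dynamics with a sign-changing damping coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we consider the equation

$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0,$$

where $\Phi$ is convex, attains its minimum and has a Lipschitz continuous gradient, and where $\gamma$ may take negative values. For any prescribed rate, we construct a single smooth $\gamma$ for which, for all such $\Phi$ and all initial data, the values converge at this rate and the trajectory converges weakly. We then determine how much negative damping is needed. Suppose that the trajectory starts at rest within distance $R$ of a minimizer, that $\nabla\Phi$ is $L$-Lipschitz and that $\nabla^2\Phi$ is $(L/R)$-Lipschitz. Among all $\gamma$ whose negative part has integral at most $N$ on $[0,T]$, the best worst-case value of $\Phi(x(T))-\min\Phi$ is, up to absolute constants,

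$$\frac{LR^2}{n^2},\qquad n=1+\sqrt L\,T+\frac{N}{\ln\big(2+N/(\sqrt L\,T)\big)}.$$

For quadratic $\Phi$, the constant tends to $1/2$ when $n$ and $N/(\sqrt L\,T)$ tend to infinity. In contrast with the values, the worst-case energy is never $o(1/t^2)$.

## 1. Introduction

Let $\mathcal H\neq\{0\}$ be a real Hilbert space. In all that follows, $\Phi:\mathcal H\to\mathbb R$ is convex and differentiable, $\operatorname{argmin}\Phi\ne\emptyset$, and $\nabla\Phi$ is Lipschitz continuous on $\mathcal H$. We study $(\mathrm{IGS})_\gamma$ for $t\ge0$, where $\gamma$ is a continuous function **of arbitrary sign**. Each Cauchy problem has a unique global solution. With $\gamma^-=\max(-\gamma,0)$, we set

$$W(t)=\Phi(x(t))-\min\Phi+\tfrac12\|\dot x(t)\|^2,\qquad N_\gamma(t)=\int_0^t\gamma^-(\tau)\,d\tau .$$

We call $N_\gamma$ the *amount of anti-damping*. Since $\dot W=-\gamma\|\dot x\|^2$, it bounds the amplification of the energy: $W(t)\le e^{2N_\gamma(t)}W(0)$.

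### 1.1. Historical presentation

Su, Boyd and Candès [15] related the case $\gamma(t)=3/t$ to Nesterov's method and obtained the rate $\mathcal O(1/t^2)$ for the values. For $\gamma(t)=\alpha/t$ with $\alpha>3$, the trajectories converge weakly and the rate is $o(1/t^2)$, see [3, 12]. General coefficients were treated by Attouch and Cabot [1] and by Attouch, Cabot, Chbani and Riahi [2].

The estimates of [2] are expressed through $p(t)=\exp\int^t\gamma$. If $\gamma>0$ is nonincreasing and $\ddot\gamma\ge2r^2\gamma^3$ with $0<r\le1/3$, the values decay like $\mathcal O(p^{-2r})$. The energy never decays faster than $p^{-2}$ [2, Proposition 2.1]. The hypothesis on $\gamma$ implies $\dot\gamma\le-r\gamma^2$, hence $p^{2r}=\mathcal O(t^2)$, so this theory stops at the exponent 2.

In terms of $p$, the equation reads $\frac{d}{dt}(p\dot x)+p\nabla\Phi(x)=0$, and positivity of $\gamma$ only means that $p$ increases. This suggests our question. *Can one do better than $1/t^2$ when $p$ is not monotone, and if so, how much must $p$ decrease?*

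Faster rates are known under geometric conditions on $\Phi$ [5, 10], or when the gradient is multiplied by a growing factor [4, 17]. Because of the second possibility, lower bounds in continuous time require a normalization [13, 16]. Here the coefficient of the gradient stays equal to one.

The closest work in spirit is that of Ghisi, Gobbino and Haraux [8]. For linear equations with a coercive operator, they show that pulsating nonnegative coefficients outperform constant ones. Sign-changing damping has been studied as a threat to stability, see [9]. The use of fast oscillations of a coefficient to modify the averaged dynamics is the principle of vibrational control [6]. We know of no earlier use of negative damping to improve the rates of $(\mathrm{IGS})_\gamma$.

### 1.2. Presentation of the results

In Section 2 we show that every rate for the values can be reached by the choice of $\gamma$ alone (Theorem 2.1). In Section 3 we find the optimal rate for a given amount of anti-damping, up to absolute constants, for convex potentials with a Lipschitz Hessian (Theorem 3.1). For this class, the rate $t^{-2k}$ with $k>1$ requires $N_\gamma(t)$ to be of order $t^k\ln t$, and this order suffices. Section 4 contains this consequence and the exact asymptotic constant for quadratic potentials. Section 5 shows that the worst-case energy cannot be accelerated. Without the assumption on the Hessian, our upper and lower bounds on the amount of anti-damping do not match (Remark 3.2).

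The upper estimates combine the Lyapunov functions of [2] with a modified energy, whose defect of conservation is the error of the trapezoidal rule. This error is also used by Marumo and Takeda [11] for the discrete heavy ball method, and energies of Verlet type are used in [18] to accelerate that method beyond quadratic functions. The lower estimate reduces the problem to an extremal property of polynomials, as in Nemirovski's bounds for linear equations [14].

## 2. Rate of convergence of the values

**Theorem 2.1.** *Let $\varepsilon:[0,+\infty[\,\to\,]0,+\infty[$ be continuous. There exists $\gamma\in\mathcal C^\infty([0,+\infty[)$, depending only on $\varepsilon$, with the following property. For every convex $\Phi$ with Lipschitz continuous gradient and $\operatorname{argmin}\Phi\neq\emptyset$, every solution of $(\mathrm{IGS})_\gamma$ converges weakly to a minimizer and satisfies*

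$$\Phi(x(t))-\min\Phi=o(\varepsilon(t))\quad\text{as }t\to+\infty.$$

The proof occupies the next three subsections.

### 2.1. A change of clock

Let $b>0$ and $\kappa\ge0$ be smooth functions of a new variable $s\geq s_0$. Define $\vartheta$ and $\gamma$ by

$$\vartheta(s)=\int_{s_0}^s\sqrt{b},\qquad \gamma(\vartheta(s))=\frac1{\sqrt{b(s)}}\Big(\kappa(s)+\frac{b'(s)}{2b(s)}\Big).\tag{1}$$

For $X(s)=x(\vartheta(s))$, we have $X'=\sqrt b\,\dot x$ and $X''=b\,\ddot x+\frac{b'}{2b}X'$. Thus $x$ solves $(\mathrm{IGS})_\gamma$ if and only if

$$X''+\kappa(s)X'+b(s)\nabla\Phi(X)=0.\tag{2}$$

Since $\kappa\ge0$, a change of variable gives

$$N_\gamma(\vartheta(s))\le\frac12\int_{s_0}^s\big((\ln b)'\big)^-.\tag{3}$$

We will take $b$ rapidly oscillating with mean one, so that (2) behaves as if $b\equiv1$. If $b$ is concentrated on narrow peaks, the mean of $\sqrt b$ is small, and the time $t=\vartheta(s)$ is much smaller than $s$. The following lemma is proved in Appendix A.

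**Lemma 2.1.** *For each $\eta\in\,]0,1]$ there is a smooth, positive, 1-periodic function $\beta_\eta$, equal to 1 near the integers and at most 1 on $[\eta,1]$, such that*

$$\int_0^1\beta_\eta=1,\qquad\int_0^1\sqrt{\beta_\eta}=\eta,\qquad\frac12\int_0^1\big((\ln\beta_\eta)'\big)^-\le2\ln\frac4\eta .$$

Given integers $m_j\ge1$ and numbers $\eta_j\in\,]0,1]$, put $s_j=2^j$ and $h_j=s_j/m_j$ for $j\geq0$. We take

$$\kappa(s)=\frac5s,\qquad b(s)=\beta_{\eta_j}\Big(\frac{s-s_j}{h_j}\Big)\quad\text{for }s\in[s_j,s_{j+1}].\tag{4}$$

The function $b$ is smooth. With $t_j=\vartheta(s_j)$, formula (1) defines a smooth $\gamma$ on $[0,\lim t_j[$, and

$$t_{j+1}-t_j=2^j\eta_j,\qquad N_\gamma(t_{j+1})-N_\gamma(t_j)\le2m_j\ln\frac4{\eta_j}.\tag{5}$$

### 2.2. Lyapunov analysis

Let $X$ solve (2) with $\kappa(s)=5/s$, and fix $z\in\operatorname{argmin}\Phi$. Write $v=X'$, $g=\nabla\Phi(X)$, $F=\Phi(X)-\min\Phi$, and

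$$E=F+\tfrac12\|v\|^2,\qquad U=3s\langle X-z,v\rangle+6\|X-z\|^2,\qquad\mathcal G=\tfrac98s^2E+U .$$

The sum

$$s^2E+U=s^2F+\tfrac12\|3(X-z)+sv\|^2+\tfrac32\|X-z\|^2$$

is a Lyapunov function of the type used in [2]. It is nonnegative, so $\mathcal G\ge\frac18s^2E$. By (2) and convexity,

$$U'=3s\|v\|^2-3sb\langle g,X-z\rangle\le3s\|v\|^2-3sbF.\tag{6}$$

**Proposition 2.1.** *There is an absolute constant $\delta\in\,]0,1/8]$ with the following property. Let $\nabla\Phi$ be $L$-Lipschitz. Let $a,h>0$ be such that $a/h$ is an integer, $h/a\le\delta$ and $\sqrt L\,h\le\delta$. Suppose that $b$ coincides on $[a,2a]$ with a positive $h$-periodic function of mean one, and that one of the following conditions holds:*

*$(\mathbf H_1)$ $\ Lha\le\delta$;*

*$(\mathbf H_2)$ $\ \Phi$ is of class $\mathcal C^2$, $\nabla^2\Phi$ is $M$-Lipschitz, and $Mh^2a\sqrt{E(a)}\le\delta$.*

*Then*

$$E(s')\le2E(s)\quad\text{for }a\le s\le s'\le2a,\tag{7}$$

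$$\mathcal G(2a)+\tfrac1{16}(2a)^2E(2a)\le\mathcal G(a).\tag{8}$$

*Proof.* The constants $C$, and those implied by $\mathcal O$, are absolute and independent of $\delta\le1/8$. We decrease $\delta$ finitely many times.

*Step 1: variation over one period.* Since $\nabla\Phi$ is $L$-Lipschitz, $\|g\|^2\le2LF$. Hence $|F'|=|\langle g,v\rangle|\le\sqrt L\,E$. From (2) we get $E'=(1-b)\langle g,v\rangle-\frac5s\|v\|^2$, so

$$|E'|\le\Big((1+b)\sqrt L+\frac{10}a\Big)E,\qquad\|v'\|\le\Big(b\sqrt L+\frac5a\Big)\sqrt{2E}.$$

If $E$ vanishes at one point, $X$ is constant and there is nothing to prove. So we assume $E>0$. The integral of $b$ over an interval of length at most $h$ is at most $h$. Therefore, for $s,r\in[a,2a]$ with $|r-s|\le h$,

$$E(r)=(1+\mathcal O(\delta))E(s),\quad F(r)=F(s)+\mathcal O(\delta E(s)),\quad v(r)=v(s)+\mathcal O\big(\delta\sqrt{E(s)}\big).\tag{9}$$

*Step 2: a modified energy.* For a function $f$, write $\Delta f(s)=f(s+h)-f(s)$ and $\bar f(s)=\frac12(f(s+h)+f(s))$. For $s\in[a,2a-h]$, define

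$$\widetilde E(s)=\frac1h\Big[\langle\Delta X(s),\bar v(s)\rangle-\int_s^{s+h}\Big(\tfrac12\|v\|^2-bF\Big)\Big].$$

By (9), $\Delta X=h\big(v+\mathcal O(\delta\sqrt E)\big)$. Since $b$ has mean one, it follows that

$$\widetilde E=(1+\mathcal O(\delta))E.\tag{10}$$

To differentiate $\widetilde E$, we use (2), the identity $\langle\Delta v,\bar v\rangle=\frac12\Delta\|v\|^2$ and the equality $b(s+h)=b(s)$. The kinetic terms cancel, and we obtain

$$h\widetilde E'=b\,d-5\big\langle\Delta X,\overline{v/s}\big\rangle,\qquad d=\Delta F-\langle\Delta X,\bar g\rangle.\tag{11}$$

The quantity $d$ is the error of the trapezoidal rule. Indeed, with $\varphi(r)=\langle\nabla\Phi(X+r\Delta X),\Delta X\rangle$, we have $d=\int_0^1(\frac12-r)\varphi'(r)\,dr$. This gives $|d|\le\frac L4\|\Delta X\|^2$. If the Hessian is $M$-Lipschitz, subtracting $\varphi'(\frac12)$ from $\varphi'(r)$ gives $|d|\le\frac M{12}\|\Delta X\|^3$.

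Let $s^*$ be the largest point of $[a,2a]$ such that $E\le4E(a)$ on $[a,s^*]$. Under either $(\mathbf H_1)$ or $(\mathbf H_2)$, we have $|d|\le C\delta hE/a$ for $s\le\min(s^*,2a-h)$. For these $s$, (9) and (11) yield

$$\widetilde E'\le-\frac5s\|v\|^2+C\delta(1+b)\frac Es.\tag{12}$$

*Step 3: proof of (7).* By (10) and (12), $\widetilde E'\le C\delta(1+b)\widetilde E/a$, while $\int_a^{2a}(1+b)=2a$. We apply Gronwall's lemma and (10), and use (9) on the last period. This gives $E(s')\le(1+C\delta)E(s)$ for $a\le s\le s'\le s^*$. For $\delta$ small the factor is at most 2. In particular $E(s^*)<4E(a)$, so $s^*=2a$. This proves (7), and (12) holds on all of $[a,2a-h]$.

*Step 4: proof of (8).* Combining (6), (10) and (12), we find

$$(s^2\widetilde E+U)'\le-s(F+\|v\|^2)+3s(1-b)F+C\delta(1+b)sE .$$

The first term is at most $-sE$. On each period, $1-b$ has integral zero, and $sF$ varies by $\mathcal O(\delta aE(a))$ because of (7) and (9). Hence the last two terms contribute at most $C\delta a^2E(a)$ to the integral over $[a,2a-h]$. By (10), replacing $\widetilde E$ by $E$ at the two endpoints produces an error of the same size.

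On $[2a-h,2a]$, the increase of $s^2E+U$ and the integral of $sE$ are also at most $C\delta a^2E(a)$, by (6), (7) and (9). Therefore

$$\big[s^2E+U\big]_a^{2a}\le-\int_a^{2a}sE\,ds+C\delta a^2E(a).$$

By (7), the integral is at least $\frac3{16}(2a)^2E(2a)$. Taking $C\delta\le\frac18$ gives (8). $\square$

### 2.3. Proof of Theorem 2.1

The function $f(t)=t+\max_{[0,t]}(-\log_4\varepsilon)$ is continuous, and $f(t')-f(t)\ge t'-t$ for $t'\geq t$. Define $t_j$ by $f(t_j)=f(0)+j$. Then $0<t_{j+1}-t_j\le1$ and $t_j\to+\infty$. Moreover $\varepsilon\ge c\,4^{-j}$ on $[t_j,t_{j+1}]$, with $c>0$ independent of $j$. We use (4) with

$$\eta_j=2^{-j}(t_{j+1}-t_j),\qquad m_j=(j+2)4^j .$$

By (5), $\vartheta(s_j)=t_j$.

Now let $\Phi$ and a solution be given. Since $h_js_j\to0$, Proposition 2.1 applies on $[s_j,s_{j+1}]$ under $(\mathbf H_1)$ for all large $j$. Summing (8) gives $\sum_j4^jE(s_j)<+\infty$. By (7), for $t\in[t_j,t_{j+1}]$ and $j$ large,

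$$\Phi(x(t))-\min\Phi\le2E(s_j)=o(4^{-j})=o(\varepsilon(t)).$$

The same estimates give $\int_1^{+\infty}s\|v\|^2ds<+\infty$, and weak convergence follows by the argument of [3]. For $z\in\operatorname{argmin}\Phi$, the function $\phi=\frac12\|X-z\|^2$ satisfies $\phi''+\frac5s\phi'\le\|v\|^2$, because $b>0$. Thus

$$\phi'(s)\le s^{-5}\Big(|\phi'(1)|+\int_1^sr^5\|v(r)\|^2dr\Big).$$

The right-hand side is integrable by Fubini's theorem, so $\phi\geq 0$ has a limit. Every weak cluster point of $X$ is a minimizer, since $F\to0$ and $\Phi$ is weakly lower semicontinuous. Opial's lemma concludes the proof. $\square$

## 3. Optimal rate for a given amount of anti-damping

For $L,R>0$, let $\mathcal C(L,R)$ be the set of pairs $(\Phi,x_0)$ such that $\Phi$ is convex of class $\mathcal C^2$, $\nabla\Phi$ is $L$-Lipschitz, $\nabla^2\Phi$ is $(L/R)$-Lipschitz, and $x_0$ lies within distance $R$ of a minimizer. Any convex potential with a minimizer, an $L'$-Lipschitz gradient and an $M$-Lipschitz Hessian is covered by taking $L=\max(L',MR)$.

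For $T>0$ and $N\ge0$, set

$$\mathcal R(T,N)=\inf_{\gamma:\ N_\gamma(T)\le N}\ \ \sup_{(\Phi,x_0)\in\mathcal C(L,R)}\big(\Phi(x(T))-\min\Phi\big).$$

Here $\gamma$ is continuous on $[0,T]$, and $x$ solves $(\mathrm{IGS})_\gamma$ with $x(0)=x_0$ and $\dot x(0)=0$. We define $\mathcal R_{\mathcal Q}(T,N)$ in the same way, with the supremum restricted to the quadratic potentials $\frac12\langle A(x-z),x-z\rangle$, where $A$ is self-adjoint and $0\le A\le L$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $L,R,T>0$ and $N\ge0$,*

$$c\,\frac{LR^2}{n^2}\le\mathcal R_{\mathcal Q}(T,N)\le\mathcal R(T,N)\le C\,\frac{LR^2}{n^2},$$

*where*

$$n=n(T,N)=1+\sqrt L\,T+\frac N{\ln\big(2+N/(\sqrt L\,T)\big)}.$$

Replace $x(t)$, $\Phi(x)$ and $\gamma(t)$ by $x(t/\sqrt L)/R$, $\Phi(Rx)/(LR^2)$ and $\gamma(t/\sqrt L)/\sqrt L$. This leaves the amount of anti-damping unchanged. **In all remaining proofs we therefore take $L=R=1$.** We write

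$$y=\frac NT,\qquad\Sigma=\frac N{\ln(2+y)},\qquad n=1+T+\Sigma .$$

### 3.1. Lower estimate

For $\omega\in\mathbb C$, let $u(t,\omega)$ be the solution of

$$\ddot u+\gamma\dot u+\omega^2u=0,\qquad u(0)=1,\quad\dot u(0)=0.$$

Put $\Lambda(T)=\max_{0\le\omega\le1}\omega|u(T,\omega)|$. By the spectral theorem, the worst value of $\Phi(x(T))-\min\Phi$ over quadratic potentials is $\frac12\Lambda(T)^2$. It is attained by some $\Phi=\frac{\omega^2}2\|\cdot\|^2$.

**Proposition 3.1.** *Suppose that $N_\gamma(T)\le N$. For every integer $k\ge2T$,*

$$\Lambda(T)\ge\frac1k-2e^N\Big(\frac{eT}k\Big)^k.\tag{13}$$

*In particular, $\Lambda(T)\ge1/(84\,n)$.*

*Proof.* The function $\omega\mapsto u(T,\omega)=\sum_ic_i\omega^i$ is entire and even, with $c_0=1$. The quantity $Q=|\dot u|^2+|\omega|^2|u|^2$ satisfies

$$\dot Q\le2\gamma^-|\dot u|^2+4|\omega|^2|u||\dot u|\le2(\gamma^-+|\omega|)Q,\qquad Q(0)=|\omega|^2.$$

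Hence

$$|u(T,\omega)|\le e^{N+T|\omega|}.\tag{14}$$

Cauchy's estimates on the circle of radius $k/T\ge2$ give $\sum_{i\ge k}|c_i|\le2e^N(eT/k)^k$.

The polynomial $P(\omega)=\omega\sum_{i<k}c_i\omega^i$ has degree at most $k$, and $P'(0)=1$. Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$. Since $\max_{[-1,1]}|P|\le\Lambda(T)+\sum_{i\ge k}|c_i|$, we obtain (13).

Now take $k=\lceil41n\rceil\le42n$. From $\ln(2+y)\le\sqrt{2+y}$ we get $1+y/\ln(2+y)\ge\frac12\sqrt{2+y}$. Hence $k/T\ge e^3\sqrt{2+y}$. As $k\ge2\Sigma$,

$$\Big(\frac k{eT}\Big)^k\ge e^{2k}(2+y)^{k/2}\ge4k\,e^N .$$

Thus $\Lambda(T)\ge1/(2k)\geq 1/(84n)$. $\square$

This proves the first inequality of Theorem 3.1. The second one is immediate.

### 3.2. Upper estimate

Let $m=\lceil1/\delta\rceil\ge8$, with $\delta$ given by Proposition 2.1.

**Proposition 3.2.** *Define $\gamma$ by (1) and (4), with $m_j=2^jm$ and arbitrary $\eta_j\in\,]0,1]$. For $(\Phi,x_0)\in\mathcal C(1,1)$, the solution starting at rest from $x_0$ satisfies*

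$$\Phi\big(x(\vartheta(s))\big)-\min\Phi\le\frac{448}{s^2}\qquad\text{for all }s\ge1.$$

*Proof.* Here $h_j=1/m$ for all $j$. Choose a minimizer $z$ with $\|x_0-z\|\le1$. Then $F(1)\le\frac12$ and $v(1)=0$, so $\mathcal G(1)\le7$.

Suppose that $\mathcal G(s_j)\le7$. Then $s_j^2E(s_j)\le56$, and $h_j^2s_j\sqrt{E(s_j)}\le8/m^2\le\delta$. Thus $(\mathbf H_2)$ holds on $[s_j,s_{j+1}]$, and (8) gives $\mathcal G(s_{j+1})\le7$. By induction this bound holds for all $j$. By (7), $F(s)\le112/s_j^2\le448/s^2$ on $[s_j,s_{j+1}]$. $\square$

*End of the proof of Theorem 3.1.* We distinguish two cases.

a) *Case $\Sigma\le4m(1+T)$.* Take $\eta_j=1$, which forces $b\equiv1$. Then $\gamma(t)=5/(1+t)$ has no negative part, and the value at time $T$ is at most $448/(1+T)^2\le C/n^2$.

b) *Case $\Sigma>4m(1+T)$.* Let $\bar s$ be the power of 2 such that $\bar s\le\Sigma/(2m)<2\bar s$. Then $\bar s>1+T$, and we may take $\eta_j=T/(\bar s-1)$ for all $j$. By (5), $\vartheta(\bar s)=T$ and

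$$N_\gamma(T)\le2m\bar s\ln\frac{4\bar s}T\le\Sigma\ln(2+y)=N .$$

We used here that $4\bar s/T\le2y/(m\ln2)\le y$. The value at time $T$ is at most $448/\bar s^2\le C/n^2$. $\square$

**Remark 3.1.** No choice of $\gamma$ improves on the order $1/T^2$ uniformly in $L$. By (14), $f(\omega)=\omega u(T,\omega)$ has exponential type at most $T$. Bernstein's inequality for entire functions [7, Chapter 11] gives $1=f'(0)\le T\sup_{\mathbb R}|f|$. Hence $\sup_{\omega>0}\frac12\omega^2u(T,\omega)^2\ge1/(2T^2)$.

**Remark 3.2.** Without the assumption on the Hessian, Proposition 3.2 still holds with $m_j=4^jm$, by using $(\mathbf H_1)$ instead of $(\mathbf H_2)$. For $L=R=1$ and a power of two $\bar s>1+T$, the accuracy $448/\bar s^2$ is then reached at time $T$ with $N_\gamma(T)\le m\bar s^2\ln(4\bar s/T)$. For large $\bar s/(1+T)$, our lower bound has order $\bar s\ln(\bar s/T)$. We do not know the optimal order for this larger class.

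## 4. Some particular cases

### 4.1. Case of a quadratic potential

**Theorem 4.1.** *If $N/(\sqrt L\,T)\to+\infty$ and $n(T,N)\to+\infty$, then*

$$\mathcal R_{\mathcal Q}(T,N)\sim\frac{LR^2}{2\,n(T,N)^2}.$$

*Proof.* In this regime, $y\to+\infty$, $\Sigma\to+\infty$ and $n\sim\Sigma$. Fix $\theta\in\,]0,1[$.

*Lower estimate.* Take $k=\lceil(1+\theta)\Sigma\rceil$ in (13). Since $\ln(k/(eT))\ge(1-o(1))\ln(2+y)$, the last term of (13) is eventually at most $2e^{-\theta N/2}=o(1/k)$. Hence $\Lambda(T)\ge(1-o(1))/((1+\theta)\Sigma)$ for every admissible $\gamma$.

*Upper estimate.* Set

$$h=2\theta,\qquad J=\lfloor\Sigma/2\rfloor,\qquad\bar s=Jh,\qquad\eta=T/\bar s.$$

Then $\bar s\sim\theta\Sigma$ and $\eta\to0$. We use (1) on $[0,\bar s]$, with $b(s)=\beta_\eta(s/h-1/2)$ and $\kappa(s)=2/(s+\rho)$, where $\rho>0$. We have $\vartheta(\bar s)=T$. By (3), as soon as $\ln(2+y)\ge4$,

$$N_\gamma(T)\le2J\ln(4\bar s/T)\le\Sigma\ln(2+y)=N.$$

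Put $\lambda=\omega^2$. By (2), the function $\psi(s)=(s+\rho)\,u(\vartheta(s),\omega)$ solves

$$\psi''+\lambda b\psi=0,\qquad\psi(0)=\rho,\quad\psi'(0)=1.$$

Let $B(\lambda)$ be the matrix that maps $(\psi,\psi')(0)$ to $(\psi,\psi')(h)$ for this equation. It has determinant one and is entire in $\lambda$. As $\rho\to0$, with the other parameters fixed, $u(T,\omega)\to(B^J)_{12}/\bar s$ uniformly for $\omega\in[0,1]$.

The integral of $b$ over $[0,h]$ is $h$. Since $\beta_\eta\le\sqrt{\beta_\eta}$ on $[\eta,1]$, all but at most $\eta h$ of this mass lies in $[h/2,h/2+\eta h]$. By Gronwall's lemma, solutions with bounded initial data are bounded in $\mathcal C^1([0,h])$, uniformly in $\eta$ and locally uniformly in $\lambda\in\mathbb C$. Thus, up to $o(1)$, $\psi'$ changes by $-\lambda h\psi(h/2)$ across this small interval and is constant on each side of it. It follows that, locally uniformly on $\mathbb C$,

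$$B(\lambda)\longrightarrow\begin{pmatrix}1-\lambda h^2/2&h(1-\lambda h^2/4)\\-\lambda h&1-\lambda h^2/2\end{pmatrix}\qquad\text{as }\eta\to0.$$

Let $\tau=\frac12\operatorname{tr}B$. Since $\tau(0)=1$, the function $(1-\tau^2)/\lambda$ is entire. By the maximum principle, it converges locally uniformly to $h^2(1-\lambda h^2/4)$, which is positive on $[0,1]$ because $h<2$.

So, for small $\eta$ and $\lambda\in\,]0,1]$, we can write $\tau=\cos\chi$ with $\sin\chi\neq0$. By the Cayley–Hamilton theorem, $(B^J)_{12}=B_{12}\sin(J\chi)/\sin\chi$. Therefore, uniformly on $]0,1]$,

$$\lambda\,\big((B^J)_{12}\big)^2\le\frac{\lambda B_{12}^2}{1-\tau^2}=1-\frac{\lambda h^2}4+o(1)\le1+o(1).$$

This gives $\mathcal R_{\mathcal Q}(T,N)\le(1+o(1))/(2\theta^2\Sigma^2)$.

We conclude by letting $\theta\to0$ in the lower estimate and $\theta\to1$ in the upper one. $\square$

### 4.2. Case of a prescribed rate

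The optimal trade-off is also achieved by one coefficient on the whole half-line. It cannot be improved by letting the constants depend on the trajectory, as we show with the potential

$$\Phi_*(x)=\frac12\int_0^1\omega^2x(\omega)^2\,d\omega,\qquad x\in L^2(0,1).$$

**Corollary 4.1.** *Let $\sigma$ be a positive $\mathcal C^1$ function such that $\sigma(t)/t$ is eventually nondecreasing and tends to $+\infty$, and such that $\ln\sigma'(t)=\mathcal O(\ln(\sigma(t)/t))$.*

*a) For all $L,R>0$, there is a smooth $\gamma$ with $N_\gamma(t)=\mathcal O\big(\sigma(t)\ln(\sigma(t)/t)\big)$ such that $\Phi(x(t))-\min\Phi=\mathcal O(\sigma(t)^{-2})$, uniformly over the solutions starting at rest with $(\Phi,x_0)\in\mathcal C(L,R)$.*

*b) Conversely, let $\gamma$ be continuous. Suppose that, for the potential $\Phi_*$, each solution starting at rest satisfies $\Phi_*(x(t))=\mathcal O(\sigma(t)^{-2})$. Then*

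$$\liminf_{t\to+\infty}\frac{N_\gamma(t)}{\sigma(t)\ln(\sigma(t)/t)}>0.$$

*Proof.* a) The hypotheses on $\sigma$ are invariant under the scaling to $L=R=1$. For large $t$, we have $\sigma'(t)\ge\sigma(t)/t\ge2$. For $j\ge j_1$, with $j_1$ large, define $t_j$ by $\sigma(t_j)=2^j$. Take

$$\eta_j=\frac{t_{j_1}}{2^{j_1}-1}\quad(j<j_1),\qquad\eta_j=2^{-j}(t_{j+1}-t_j)\quad(j\ge j_1).$$

For $j\geq j_1$, we have $\eta_j=1/\sigma'(\xi_j)$ for some $\xi_j\in[t_j,t_{j+1}]$. Hence all $\eta_j$ lie in $]0,1]$, and $\ln(4/\eta_j)=\mathcal O(\ln(\sigma(t_j)/t_j))$. Moreover $\vartheta(s_j)=t_j$ for $j\geq j_1$.

Proposition 3.2 gives the rate. For $t\in[t_i,t_{i+1}]$ with $i$ large, (5) and the monotonicity of $\sigma(t)/t$ give

$$N_\gamma(t)\le\sum_{j\le i}2^{j+1}m\ln\frac4{\eta_j}=\mathcal O\Big(\sigma(t)\ln\frac{\sigma(t)}t\Big).$$

b) The operator of multiplication by $\sigma(t)\,\omega\,u(t,\omega)$ on $L^2(0,1)$ has norm $\sigma(t)\Lambda(t)$. By the Banach–Steinhaus theorem, these norms are bounded for large $t$. Proposition 3.1 then gives $n(t,N_\gamma(t))\ge c\,\sigma(t)$ for some $c>0$. Since $t=o(\sigma(t))$, we get for large $t$

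$$N_\gamma(t)\ge\frac c2\,\sigma(t)\ln\Big(2+\frac{N_\gamma(t)}t\Big).$$

In particular $N_\gamma(t)\ge\frac c2\sigma(t)\ln2$. Inserting this bound into the logarithm proves the claim. $\square$

The table gives some examples for the class $\mathcal C(L,R)$.

| Rate of the values | $t^{-2}$ | $(t\ln t)^{-2}$ | $t^{-2k}$, $k>1$ | $e^{-2ct}$, $c>0$ |
|---|---|---|---|---|
| Necessary and sufficient order of $N_\gamma(t)$ | $0$ | $t\ln t\,\ln\ln t$ | $t^k\ln t$ | $te^{ct}$ |

**Remark 4.1.** Suppose that $N_\gamma(t)=\mathcal O(t)$, which holds for instance when $\gamma$ is bounded from below. Then $n(t,N_\gamma(t))=\mathcal O(t)$. By the proof of b), no fixed rate $\varepsilon(t)=o(t^{-2})$ is valid for all the trajectories associated with $\Phi_*$. Coefficients that are unbounded from below are therefore necessary in Theorem 2.1.

**Remark 4.2.** These results do not provide a faster algorithm. The coefficient used in case b) of Section 3.2 has a number of periods of order $n$. One may think of each period as one gradient step with momentum, in agreement with the classical bound $LR^2/n^2$ for $n$ steps.

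## 5. Rate of decay of the energy

For $\gamma\ge0$, the values and the energy are usually estimated together. When $\gamma$ changes sign, they behave differently.

**Proposition 5.1.** *Let $\gamma$ be any continuous function on $[0,+\infty[$. Let $\overline W(t)$ be the supremum of $W(t)$ over the potentials $\frac{\omega^2}2\|\cdot\|^2$ with $0<\omega^2\le L$, for solutions starting at rest with $\|x(0)\|=R$. Then*

$$\limsup_{t\to+\infty}t^2\,\overline W(t)\ge\frac{R^2}8 .$$

*Proof.* Let $p(t)=\exp\int_0^t\gamma$ and $D(t)=\int_0^t\frac1{p(r)}\int_0^rp(\tau)\,d\tau\,dr$. We have $p(t)\dot u(t)=-\omega^2\int_0^tpu$. As long as $u$ is nonnegative, it is nonincreasing, and so $u\geq1-\omega^2D$. Hence, if $\omega^2D(t)\le\frac12$, then $\frac12\le u\le1$ on $[0,t]$ and $-\dot u(t)\ge\frac12\omega^2\dot D(t)$.

If $D(t)\le\frac12$, the choice $\omega=1$ gives $\overline W(t)\ge\frac18$. Otherwise, the choice $\omega^2=1/(2D(t))$ gives

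$$\overline W(t)\ge\frac1{16D(t)}+\frac1{32}\Big(\frac{\dot D(t)}{D(t)}\Big)^2 .$$

Suppose that $t^2\overline W(t)\le c<\frac18$ for large $t$. Then $D(t)\ge t^2/(16c)$ and $\dot D/D\le\sqrt{32c}/t$ for large $t$. These two inequalities are incompatible, because $\sqrt{32c}<2$. $\square$

## Appendix A

*Proof of Lemma 2.1.* Let $K=16/\eta^2$ and $0<\epsilon\le\eta/4$. Consider the 1-periodic step function that equals 1 on $[-\epsilon,\epsilon]$, equals $K$ on the next interval of length $(1-2\epsilon)/(K+1)$, and equals $1/K$ on the rest of the period. Its mean is one. The mean of its square root is at most

$$2\epsilon+\frac{2\sqrt K}{K+1}<\frac\eta2+\frac\eta2=\eta .$$

Convolve it with a nonnegative smooth kernel of integral one and sufficiently small support. The resulting function $\beta$ has mean one, equals 1 near the integers, is at most 1 on $[\eta,1]$, and satisfies $\int_0^1\sqrt\beta\le\eta$. It takes its values in $[1/K,K]$ and has only one interval of decrease per period.

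For $\lambda\in[0,1]$, the function $(1-\lambda)\beta+\lambda$ retains all these properties, except possibly the bound on the mean of its square root. That mean is continuous in $\lambda$ and equals 1 at $\lambda=1$. We choose $\lambda$ so that it equals $\eta$, and call the resulting function $\beta_\eta$. The total decrease of $\ln\beta_\eta$ over one period is at most $\ln K^2=4\ln(4/\eta)$. $\square$

## References

[1] H. Attouch, A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations, 263 (2017), pp. 5412–5458.

[2] H. Attouch, A. Cabot, Z. Chbani, H. Riahi, Rate of convergence of inertial gradient dynamics with time-dependent viscous damping coefficient, Evol. Equ. Control Theory, 7 (2018), pp. 353–371.

[3] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program., 168 (2018), pp. 123–175.

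[4] H. Attouch, Z. Chbani, H. Riahi, Fast proximal methods via time scaling of damped inertial dynamics, SIAM J. Optim., 29 (2019), pp. 2227–2256.

[5] J.-F. Aujol, Ch. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim., 29 (2019), pp. 3131–3153.

[6] R. Bellman, J. Bentsman, S. M. Meerkov, Vibrational control of nonlinear systems: vibrational stabilizability, IEEE Trans. Automat. Control, 31 (1986), pp. 710–716.

[7] R. P. Boas, Entire Functions, Academic Press, New York, 1954.

[8] M. Ghisi, M. Gobbino, A. Haraux, The remarkable effectiveness of time-dependent damping terms for second order evolution equations, SIAM J. Control Optim., 54 (2016), pp. 1266–1294.

[9] A. Haraux, P. Martinez, J. Vancostenoble, Asymptotic stability for intermittently controlled second-order evolution equations, SIAM J. Control Optim., 43 (2005), pp. 2089–2108.

[10] J.-R. Luo, T.-J. Xiao, Dominance of slow solutions for second order abstract evolution equations with time-varying damping, arXiv:2606.29701 (2026).

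[11] N. Marumo, A. Takeda, Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians, Math. Program. (2025).

[12] R. May, Asymptotic for a second order evolution equation with convex potential and vanishing damping term, Turk. J. Math., 41 (2017), pp. 681–685.

[13] M. Muehlebach, M. I. Jordan, Continuous-time lower bounds for gradient-based algorithms, Proceedings of the 37th International Conference on Machine Learning (2020).

[14] A. S. Nemirovski, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), pp. 153–175.

[15] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res., 17 (2016), pp. 1–43.

[16] K. Ushiyama, S. Sato, T. Matsuo, Essential convergence rates of continuous-time models for optimization methods, arXiv:2512.23317 (2025).

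[17] A. Wibisono, A. C. Wilson, M. I. Jordan, A variational perspective on accelerated methods in optimization, Proc. Natl. Acad. Sci. USA, 113 (2016), pp. E7351–E7358.

[18] Heavy-ball acceleration beyond quadratics via Verlet energies, arXiv:2612.10227 (2026).
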